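# Tree-Repair Algorithms for Maximum Flow: Lower Bounds and PSPACE-Hardness under Every Adoption Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmenting path algorithm can save work by repairing its search tree instead of rebuilding it. When distance labels guide the repair, the number of augmentations is polynomial. We study **tree-repair algorithms**, which do without labels. They start from a breadth first tree, and whenever a single saturated arc can be replaced by another arc out of the same node, they replace it and change nothing else. We prove three results that hold for every rule for choosing the new arc, and also for the Boykov–Kolmogorov algorithm with its first-in-first-out growth order.

1. The number of augmentations can be proportional to the maximum flow value when that value is $\Theta(n^a)$, for any fixed positive integer $a$.
2. On an $L\times L$ image grid with 8-neighborhoods, the number of augmentations can be $2^{\Omega(L)}$. The capacities are asymmetric, may be zero, and have $O(L)$ bits.
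3. On general networks, it is PSPACE-hard to determine the flow that the algorithm will leave on a given arc.

## 1. Introduction

This paper asks how much of the efficiency of a tree-based maximum flow algorithm survives when its distance labels are removed. On a network with $n$ nodes, $m$ arcs, integer capacities and maximum flow value $v$, the method of Ford and Fulkerson (1956) makes at most $v$ augmentations. Dinic (1970) and Edmonds and Karp (1972) obtained the bound $O(nm)$ by using shortest paths. The algorithm DD2 of Orlin and Ahuja (1987) finds these paths in a tree directed toward the sink. When a tree arc is saturated, its tail looks for a new parent. If its distance label rises, its children must do the same. The total time is $O(n^2m)$.

It is tempting to omit this propagation and reattach the whole subtree wherever it fits. The algorithm of Boykov and Kolmogorov (2004), which we call **BK**, does so. It has become a standard tool in computer vision (see Jensen et al. 2022 and Mikkelstrup et al. 2026), although the time bound given by its authors, $O(mn^2v)$, is only pseudo-polynomial. Goldberg et al. (2011) recovered a polynomial bound by restoring the distance labels. We know of no published superpolynomial lower bound for BK.

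A bad example for one implementation would leave the main questions open. A better choice of parents might replace the labels, or the algorithm might be polynomial on the grids for which it was designed. We show that no choice of parents helps, even on 8-connected grids. We also show that the trivial bound of $v$ augmentations is attained up to a constant factor, and that the repair process can carry out any computation that uses polynomial space. All three results come from one family of networks, in which a node that needs a new parent always has exactly one available.

Several ideas have precedents. Zadeh (1972, 1973) slowed down flow algorithms by making them send flow back and forth through a subnetwork. Adler, Papadimitriou and Rubinstein (2014), Disser and Skutella (2015) and Fearnley and Savani (2015) showed that particular pivoting rules are hard to predict. Lower bounds that hold for all choices are familiar in local search (for example, Monien and Tscheuschner 2010). The way we separate ties in Lemma 4 is the perturbation behind the strongly feasible trees of Cunningham (1976).

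The difficulty particular to tree repair is that a node may not adopt its own child, so a path of the tree cannot simply turn around. We turn a path around in two passes, during which its nodes hang from other paths. Three paths that turn in rotation can then make three further paths turn three times as often.

Section 2 defines the algorithms. Section 3 describes two components, and Section 4 assembles them. Sections 5, 6 and 7 prove the three results.

## 2. Notation

A network has a source $s$, a sink $t$ and nonnegative integer capacities. Arcs come in opposite pairs, and we call such a pair an **edge**. Let $r(x,y)$ be the residual capacity of the arc $(x,y)$. Augmentations preserve the **width** $c(xy)=r(x,y)+r(y,x)$ of each edge. For each node $x\ne s,t$, they also preserve

$$R(x)=\sum_y r(x,y).$$

A **tree-repair algorithm** has the following form.

**initialize.** Start with the zero flow. Build a tree $T$ directed toward $t$ by breadth first search from $t$.

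**augment.** Send as much flow as possible along the tree path from $s$ to $t$.

**adopt.** Suppose that exactly one arc $(x,y)$ has been saturated. Call $x$ the **orphan**. A **candidate** is a residual arc from $x$ to a node of $T$ that is not a descendant of $x$. If there is a candidate, replace $(x,y)$ by one and return to **augment**. In any other situation, proceed in any way that changes the flow only along augmenting paths.

The rule for choosing a candidate is unrestricted. It may use randomness, the history of the run and unlimited computation.

An augmentation is **forced** if it saturates exactly one arc and the orphan has exactly one candidate. A network is **rigid** if it has a unique breadth first tree, that tree contains every node, only one arc leaves $s$, and every augmentation is forced until that arc is saturated. All tree-repair algorithms make the same augmentations on a rigid network.

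BK keeps two trees, one rooted at each terminal. It grows them by scanning active nodes in first-in-first-out order. When a scan finds a residual arc from the source tree to the sink tree, BK augments through that arc and leaves the scanned node active. Each orphan then takes a new parent that is still connected to the root of its tree. Nodes are removed from a tree or reactivated only if such an adoption fails.

**Lemma 1.** Let $G$ be rigid, with a breadth first tree of depth $D$. Join a new source to $s$ by a directed path of $2D+3$ arcs, each with capacity greater than the maximum flow value. On the resulting network, BK and all tree-repair algorithms make the augmentations of $G$, extended by the new path.

**Proof.** No new arc is ever saturated, so the claim is clear for tree-repair algorithms.

Before its first augmentation, BK scans nodes in order of depth. If the trees first meet during a scan at depth $d$, then $2d+2\ge 2D+4$, so $d>D$. By then every node of $G$ has joined the sink tree with its unique breadth first parent and has been scanned. The trees therefore meet at an arc of the new path.

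After a forced augmentation, the orphan takes its only candidate, and no node is removed or reactivated. Growth then finds the same connecting arc again. This continues until the arc leaving $s$ in $G$ is saturated, when the flow is maximum. ❑

The usual heuristics in BK, which prefer nearby parents and reassign parents during a scan, have no alternatives to choose from here.

We say that a node **points along** an edge if its tree arc belongs to that edge. It **holds** an edge $xy$, as the node $x$, if $r(x,y)=c(xy)$ and it does not point along that edge. When a saturated arc leaves the tree, its edge becomes held by the other endpoint. In our networks every non-tree edge is held initially, and hence always. So the candidates of an orphan lie on edges that it holds, since its other residual arcs lead to its children.

It is convenient to let flow be sent continuously. The **volume** of a part of the run is the amount of flow sent during it.

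## 3. Wires and Stars

In this section we assume that each orphan adopts the edge that it holds and that nothing outside the component interrupts the flow. Lemma 5 will justify both assumptions.

A **wire** is a path $x_0,x_1,\dots,x_{p+1}$ with $p\ge1$. Its **ends** are $x_0$ and $x_{p+1}$, and its other nodes are **taps**. Each tap $x$ has exactly one more edge, its **side edge**, of width $\sigma(x)\ge2$.

The wire is **straight**, with **head** $x_0$ and **tail** $x_{p+1}$, if $x_l$ points to $x_{l-1}$ for all $l\ge1$. We number its nodes from the current head. It is **ready** if it is straight and every tap holds its side edge.

A wire has an integer **scale** $S\ge\sum_x\sigma(x)$. Its first and last edges have width $8S$, and its other edges have widths between $7S$ and $8S$. For each direction of the wire, each tap has an integer **quota** $a(x)$ with $0<a(x)<\sigma(x)$. We require, in both directions, that

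$$R(x_l)=c(x_lx_{l+1})+\sigma(x_l)-a(x_l). \tag{1}$$

Let $\rho(x)$ be the residual capacity from $x$ along its side edge. Then (1) is equivalent to

$$r(x_l,x_{l-1})=r(x_{l+1},x_l)+\sigma(x_l)-a(x_l)-\rho(x_l). \tag{2}$$

In particular, the residual capacities of the tree arcs of a straight wire differ by less than $S$.

**Lemma 2.**

(a) (**First pass.**) If flow is sent from the tail through a ready wire, the tree arcs of $x_1,\dots,x_{p+1}$ are saturated in this order. Each tap $x$, when orphaned, holds only its side edge. It sends $a(x)$ units along that edge before the next of these saturations.

(b) (**Second pass.**) Suppose that $x_0$ later points to $x_1$ and flow is sent from $x_0$. Then each of $x_1,\dots,x_p$ in turn sends $\sigma(x_l)-a(x_l)$ units along its side edge and saturates it. When orphaned, $x_l$ holds only its edge to $x_{l+1}$. Afterward the wire is straight in the opposite direction, and each side edge is held by its other endpoint.

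Each pass has volume less than $S$.

**Proof.** In a ready wire, (2) gives $r(x_{l+1},x_l)=r(x_l,x_{l-1})+a(x_l)$. This proves the order and the amounts in (a). No side edge is saturated, because $a(x)<\sigma(x)$. When $x_l$ is orphaned, $x_{l+1}$ is still its child, so $x_l$ holds only its side edge.

After the first pass, $x_l$ holds its edge to $x_{l+1}$ for $0\le l\le p$, and the side edge of each tap has residual capacity $\sigma-a$. Part (b) follows, since the wire edges are too wide to be saturated during the second pass. ❑

We next describe how the ends of a wire are driven. Each end has $R=14S$ and has $k\ge3$ edges $f_1,\dots,f_k$ of width $8S$, indexed modulo $k$. We call these edges **feeds**. Each is the side edge of a tap on another wire.

Flow arrives in **phases**. In phase $j$, each end receives two **visits** through its feed $f_j$, of volumes $1$ and $8S-1$ in either order. The longer one is the **main visit**. After both visits, the end holds $f_j$.

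The wire is in **position $j$** if:

- it is straight;
- both ends hold their feeds $f_{j-1}$;
- the head points along its feed $f_{j-2}$; and
- every other feed is held by its tap.

At the start of the run we allow one exception. The head points along a **lead**, which is a directed path to $t$, and its feed $f_{j-2}$ is held by the tap. Only the first arc of a lead can be saturated, and it then stays saturated.

**Lemma 3.** Suppose that a wire begins phase $j$ in position $j$. Suppose also that the main visit to its tail finds the wire ready and precedes the main visit to its head, and that flow enters through side edges only while the wire is straight. Then exactly the following changes occur at its nodes.

(i) During the main visit to the tail, the head adopts $f_{j-1}$, the first pass takes place, and the tail adopts $f_{j-1}$.

(ii) During the main visit to the head, the head adopts its wire edge and the second pass takes place.

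The saturations occur at distinct times, strictly inside these visits, and each orphan holds exactly one edge. The wire ends the phase in position $j+1$.

**Proof.** For an end $x$, let $F(x)$ be the total residual capacity from $x$ along the feeds that it does not point along. In a straight wire, $R=14S$ shows that the tree arcs of the tail and the head have residual capacities

$$14S-F(x_{p+1})\qquad\text{and}\qquad 6S-F(x_0)+r(x_1,x_0). \tag{3}$$

Suppose that $F\le 8S+1$ at both ends. By (2) and (3), every wire arc in the tree has residual capacity at least $5S-1$, and the head's arc has at least $3S-2>0$. So nothing is saturated, whatever flow enters through side edges. This covers the time before the tail's main visit and the time after the second pass.

When the tail's main visit begins, $F$ equals $8S+\delta$ at the tail and $8S+\delta'$ at the head. Here $\delta,\delta'\in\{0,1\}$ record any short visits already made. Let $Q<S$ be the sum of the quotas. The tail's arc, the arc $(x_1,x_0)$ and the head's arc have residual capacities

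$$6S-\delta,\qquad 6S-\delta-Q,\qquad 4S-\delta-\delta'-Q>0.$$

So the head is orphaned first, and it holds only $f_{j-1}$. After $2S+\delta'$ more units, the first pass begins. It ends at volume $6S-\delta<8S-1$. The tail is then orphaned and holds only $f_{j-1}$.

From then until the second pass ends, the old tail's arc has residual capacity $14S-F\ge6S$. Between the passes, the old head holds its wire edge. Its tree arc therefore has residual capacity $6S$ or $6S-1$ until its main visit begins. That visit saturates the arc, and the head then holds only the wire edge. The second pass follows and ends before volume $7S<8S-1$.

At the end of the phase, both ends hold $f_j$ and the new head points along $f_{j-1}$. All other feeds are held by their taps. This is position $j+1$. ❑

The second component is a **star**. It has a center and $q\ge0$ leaves, each joined to the center by a **spoke**. Every node of the star has at least three feeds. Spokes and feeds have width $b=2q+3$, and every node has $R=2b-1$. Initially, each node points along a lead.

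The star is **at rest** if each of its nodes holds exactly one edge and no tap points into it. An **injection** at a node consists of two visits, of volumes $1$ and then $b-1$, through a feed that was held by its tap.

**Lemma 4.** Suppose that an injection is made at a node $y_1$ of a star at rest, and that tree paths leaving the star do not return to it. Let $y_1,\dots,y_p$ be the nodes of the star on the tree path from $y_1$. Their tree arcs are saturated in the order $y_p,\dots,y_1$, strictly inside the second visit, and no other node of the star is orphaned. Each $y_l$ adopts the one edge that it held, and ends up holding the edge through which the flow reached it. The star is then at rest again.

**Proof.** Define the load of a node to be $b$ minus the residual capacity of its tree arc. At rest, $R=2b-1$ says that the load of a node is one more than the sum of the loads of its children. So all loads lie between $1$ and $q+1$, and the loads of $y_1,\dots,y_p$ satisfy $\lambda_1<\dots<\lambda_p$.

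The arc of $y_l$ is therefore saturated at volume $b-\lambda_l$, which lies strictly between $1$ and $b$. At that moment its predecessor on the path is still its child, so it holds just one edge. If that edge is a spoke, its other endpoint is not a descendant of $y_l$, because the spokes contain no cycle.

Any other tree arc out of a star node, old or newly adopted, starts with load at most $q+1$. It carries flow only during the last $q+1$ units, so its load stays below $b$. Finally, the saturation of the arc entering $y_l$ leaves that edge held by $y_l$. ❑

## 4. Cascades

A **cascade** consists of **levels** $0,\dots,K$ of disjoint wires, followed by a level of stars. The wires of a level are divided into at least three numbered **groups**, and the wires within each group are numbered. Every level before level $K$ has an odd number of groups. Level 0 has three groups of one wire each. Its ends have no feeds, and the tail of its first wire is $s$.

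A side edge is either a feed to the next level or a **rung**. A rung joins taps in different groups of the same level. It has width 2, and its taps have quota 1. Each end outside level 0 has one feed from each group of the preceding level, with $f_j$ coming from group $j$.

All wires of level $i$ have the same scale $S_i$, the largest total width of the side edges of any one of them. The scales are thus determined from the last level backward.

The groups of a level will be **active** in cyclic order, starting with group 1. In a **phase** of the level, all wires of the active group make their first passes, and then they make their second passes in numerical order. The next group then becomes active.

The two passes supply the two visits through each feed. A tap with a feed is **early** if its quota is $\sigma-1$, and **late** if its quota is 1. Its main visit is in the first pass or the second pass accordingly.

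Consider a phase of level $i<K$. Let $T_g$ and $H_g$ list the tails and heads of group $g$ of level $i+1$ at the start of the phase, in numerical order. We want the main visits to occur in the order

$$T_1,\ H_1,\ T_2,\ H_2,\ T_3,\ H_3,\ \dots, \tag{4}$$

where the order within each $T_g$ is immaterial. By Lemma 3, level $i+1$ then completes one phase for each of its groups, and all its wires are reversed. We use two couplings to obtain (4).

**Coupling A.** Level $i$ has one wire in each group, and level $i+1$ has three groups. Read from the head of the active wire, the feeds go to

$$H_2,\ \overline{T_1},\ \overline{T_3},\ H_3,\ H_1,\ \overline{T_2}, \tag{5}$$

where a bar reverses a list. The taps feeding $T_1$, $H_1$ and $T_2$ are early, and those feeding $H_2$, $T_3$ and $H_3$ are late. The first pass gives the first three terms of (4), and the second pass gives the last three.

**Coupling B.** Each group of level $i$ has $k$ wires, and level $i+1$ has $k$ groups of one wire each. The $l$-th wire of the active group has two taps, both late. The tap nearer its head feeds $T_l$, and the other feeds $H_l$. The second passes give (4).

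We attach the feeds of each group so that its pattern is correct in its first phase. Level $i$ has an odd number of groups. So between the starts of two successive phases of a group, its own wires and all wires of level $i+1$ are reversed an odd number of times. Both patterns are unchanged when read backward with heads and tails exchanged. They are therefore correct in every phase.

Only the taps feeding group 2 in coupling A have quotas that depend on the direction. At each such tap, make the wire edge toward the middle of (5) narrower by $\sigma-2$ than the other wire edge. At every other tap, give the two wire edges equal widths. The right side of (1) is then the same in both directions. The changes of width on the two sides of (5) cancel, so both end edges can have width $8S_i$, and no width is less than $7S_i$.

In level $K$, all taps with feeds are late. Each group has at most one feed to each star, and the last group feeds the center of every star.

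It remains to specify the capacities, which are the initial residual capacities.

- A feed from the last group of a level is held by its endpoint in the next level. Every other feed is held by its tap.
- A rung is held by its tap in the lower-numbered group. A spoke is held by its leaf.
- Every wire is straight. Its tail arc has residual capacity $6S_i$, and (2) determines the rest. These values lie between $5S_i$ and $7S_i$, so they are consistent with the widths.
- Every head and every star node points along a lead. The first arc has capacity $b-1$ at a star node, and $r(x_1,x_0)-2S_i$ at a head outside level 0. These choices give the required values of $R$.
- All other lead arcs have capacity $6S_0+1$. The reverse of every lead arc has capacity 0.

To fix the lengths of the leads, list the following items in order:

1. the wires outside the last groups, by increasing level and then by increasing group;
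2. the leaves, and then the centers;
3. the wires in the last groups, by decreasing level.

The length of an item's lead is 2 plus the number of nodes in earlier items. The leads may be disjoint, or they may share one path after their first arcs.

**Lemma 5.** Every cascade is rigid and has maximum flow value $6S_0$. The run ends with the end of the first pass of the first wire of level 0. Throughout the run, the levels proceed in phases as described above.

**Proof.** Initially, every held edge goes from an earlier item to a later one, and hence to a node of greater depth. Every other residual arc outside the tree goes to a child. So depths are exact distances to $t$, and the tree arc is the only residual arc from a node that decreases the distance. The breadth first tree is therefore the specified one.

We now use induction on the augmentations. Suppose that all augmentations so far have been forced and have agreed with the description. Then the following statements hold at every level.

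**P1.** The wires of inactive groups are straight.

**P2.** When a group becomes active, its taps hold their side edges. While it is active, no node of the next level points along one of its feeds.

P1 follows from Lemma 2. For feeds to ends, P2 follows from Lemma 3 and the definition of position $j$. For rungs, it holds because a rung changes hands in each phase of its two groups, and these phases alternate.

Now consider a feed to a star. After an injection through it, the star node holds it, and that star has no other injection in the same phase. By Lemma 4, the feed returns to its tap once the node has been on the paths of two more injections. The node's other feeds supply two injections before the group becomes active again. The same argument applies to the feed initially held by a center. This proves P2.

Statements P1 and P2 imply a third.

**P3.** The tree path from a tap of an inactive group follows its own wire, then inactive wires of successively earlier levels, and finally a lead. It meets no active wire and no later level.

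Thus the augmenting path reaches a later level only through a visit, and it never does so again after turning back. No flow enters an active wire through a side edge. Together with (4), these facts give the hypotheses of Lemmas 2–4. In level 0, the tail arcs of the two inactive wires keep residual capacity $6S_0$, so by (2) these wires are never saturated.

Consider the next saturation. By Lemmas 2–4, at most one node in any level is orphaned. No node of level $i$ is orphaned strictly inside a visit from level $i$. On the other hand, every saturation in level $i+1$, and every whole pass there, lies strictly inside such a visit. By iteration, so does every saturation in a later level. Hence exactly one arc is saturated.

If the orphan is not $s$, it holds exactly one edge. We check that the other endpoint $z$ of this edge is not its descendant. For a feed from the preceding level, this follows from P3. For a spoke, it was shown in Lemma 4.

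In the remaining cases the orphan lies on an active wire. Either $z$ is off that wire, or the tree arc of $z$ leaves it. The path from $z$ thus reaches an inactive tap or a node of the next level. From the next level it can return only at an inactive tap, by P2. By P3, it does not meet the orphan. The augmentation is therefore forced.

The induction continues until the arc leaving $s$ is saturated, at volume $6S_0$. ❑

## 5. Application to Pseudo-Polynomial Bounds

With integer capacities, an augmenting path algorithm makes at most $v$ augmentations. We show that tree repair can attain this bound. In this section and the next two, each cascade is extended as in Lemma 1.

**Theorem 1.** For every integer $h\ge2$ and every odd $k\ge3$, there is a network with $\Theta(hk^2)$ nodes and arcs and with maximum flow value $v=18(768k)^h$ on which BK and every tree-repair algorithm make at least $k^h$ augmentations. In particular:

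(a) For each fixed positive integer $a$, there are networks with $m=O(n)$ and $v=\Theta(n^a)$ that require $\Theta(v)$ augmentations.

(b) There are networks with at most five edges at each node that require $2^{\Omega(n)}$ augmentations.

**Proof.** Take a cascade with levels $0,\dots,2h$, no rungs and shared leads. Each odd level has three groups of $k$ wires. Each positive even level has $k$ groups of one wire. Use couplings A and B alternately. Each wire of level $2h$ has one tap, and all these taps feed a single star without leaves.

Then $S_{2h}=3$, $S_{2i-1}=16S_{2i}$ and $S_{2i-2}=48kS_{2i-1}$. Hence $v=6S_0=18(768k)^h$. The even levels strictly between $0$ and $2h$ have $\Theta(k^2)$ nodes each, and the other levels have $O(k)$.

The first pass in level 0 completes one phase of level 1. A phase produces $k$ phases through coupling B and three through coupling A. So level $2h$ completes at least $k(3k)^{h-1}\ge k^h$ phases, each containing a saturation.

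For (a), take $h=2a$ and let $k$ grow. For (b), take $k=3$ and let $h$ grow. ❑

## 6. Application to Image Grids

An **8-connected image network** has a node for each pixel of a rectangular array, together with a source and a sink. Its arcs join a pixel to a terminal or to a horizontal, vertical or diagonal neighbor. Capacities may be zero, and opposite arcs may have different capacities.

We cannot embed a cascade by simply subdividing its edges, because an orphan of degree two has no candidate. Rungs solve this problem: they let wires travel any distance side by side.

**Theorem 2.** For every sufficiently large $L$, there is an $L\times L$ 8-connected image network, with integer capacities of $O(L)$ bits, on which BK and every tree-repair algorithm make $2^{\Omega(L)}$ augmentations.

**Proof.** We embed a cascade in which each level has three groups of one wire and every coupling is of type A. Figure 1 shows the right half of a level. The left half is its reflection under $x\mapsto1-x$, and level $i$ is shifted up by $8i$ rows.

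```
 y
 8 | 3y  1y  E3  1*  1*  E1  1r  3r  1*  E2  .   .
 7 | 1z  3*  1w  2*  2*  1t  3*  1q  3*  1o  2*  .
 6 | 2z  2x  3x  2w  2t  3s  2s  2q  3p  2o  1m  2m
 5 | .   .   2v  3v  3u  2u  .   2p  2n  3n  1k  2k
 4 | .   .   .   .   P   P   P   P   P   3j  2j  1i
 3 | .   .   .   P   .   3c  3d  3e  3f  P   1h  2i
 2 | .   .   P   .   3b  1c  1d  1e  1f  1g  P   2h
 1 | .   .   P   3a  1a  1b  Q   Q   Q   Q   2g  P
 0 | .   .   E3  .   .   E1  .   .   .   E2  Q   Q
   +-----------------------------------------------
 x   1   2   3   4   5   6   7   8   9   10  11  12
```

*Figure 1. A tap is marked with the number of its wire. Two taps with the same lower-case letter share a rung. A starred tap feeds the adjacent node E in row 8, which belongs to the next level. The cells P and Q are reserved for leads.*

From their ends in row 0, the half-wires run as follows.

**Wire 1:** (6,0), (5,1), (6,1), (6,2), (7,2), (8,2), (9,2), (10,2), (11,3), (12,4), (11,5), (11,6), (10,7), (9,8), (8,7), (7,8), (6,7), (5,8), (4,8), (3,7), (2,8), (1,7).

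**Wire 2:** (10,0), (11,1), (12,2), (12,3), (11,4), (12,5), (12,6), (11,7), (10,6), (9,5), (8,5), (8,6), (7,6), (6,5), (5,6), (5,7), (4,7), (4,6), (3,5), (2,6), (1,6).

**Wire 3:** (3,0), (4,1), (5,2), (6,3), (7,3), (8,3), (9,3), (10,4), (10,5), (9,6), (9,7), (8,8), (7,7), (6,6), (5,5), (4,5), (3,6), (2,7), (1,8).

The last pixel of each list is joined to its reflection. The wires are disjoint, and consecutive pixels are neighbors. Each lower-case letter marks two neighboring taps on different wires, and each node E in row 8 has one feed from each wire.

Along a whole wire, the feeds go to E2, E1, E3, E3, E1, E2. At even levels, put the heads of wires 1 and 3 on the left and the head of wire 2 on the right. At odd levels, do the opposite. The head of the active wire changes sides from one phase to the next, as does every head of the next level. So (5) holds in every phase. The six nodes E above level $K$ are stars without leaves.

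We use disjoint leads. The lead of E3 follows the cells P and continues along row 1. The lead of E1 follows the cells Q and continues along row 0. The lead of E2 starts at (11,0) and continues along row 0. There is no conflict, since E1 and E2 on the same side are not both initial heads. Each lead stops at its required length with an arc to $t$.

The leads of the stars run straight up, and the path of Lemma 1 reaches $s$ from directly below. All these paths have length $O(K)$. Give every unused arc capacity zero.

The network fits in a square of side $O(K)$. Since $S_i=48S_{i+1}+O(1)$, its capacities have $O(K)$ bits. By Lemma 5, level $K$ completes at least $3^{K-1}$ phases. ❑

## 7. Application to the Prediction of Flows

A maximum flow is easy to compute. We now show that the particular maximum flow produced by tree repair is hard to compute. The levels of the cascade serve as a clock, and one star does the calculation.

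Consider a star with center $z$ and leaves $y_1,\dots,y_q$. Give the spoke at $y_i$ one of four states:

- 0 if $y_i$ holds it;
- 1 if $y_i$ points along it;
- 2 if $z$ holds it;
- 3 if $z$ points along it.

By Lemma 4, an injection adds 1 modulo 4 to the state of each spoke that a node on its path holds or points along. Other spokes are unchanged. When every state is 0 or 1, we regard the states as bits $\xi_1,\dots,\xi_q$. A word in the nodes of the star denotes a sequence of injections.

**Lemma 6.** Each of the operations $\xi_i:=\neg\xi_i$, $\ \xi_i:=0$ and $\xi_i:=\xi_i\wedge\xi_j$ (for $i\ne j$) is performed by a word of constant length that ends in $z$ and preserves the other bits.

**Proof.** The word $y_izz$ takes state 0 to state 1. It takes state 1 through 2 and 3 to 0. The word $y_iy_izz$ takes both states to 2, and then to 0.

The word $y_iy_jzy_izz$ acts on the states of spokes $i$ and $j$ as follows.

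| start | $y_i$ | $y_j$ | $z$ | $y_i$ | $z$ | $z$ |
|---|---|---|---|---|---|---|
| 0,0 | 1,0 | 1,1 | 1,1 | 2,1 | 3,1 | 0,1 |
| 0,1 | 1,1 | 1,2 | 1,3 | 2,0 | 3,0 | 0,0 |
| 1,0 | 2,0 | 2,1 | 3,1 | 3,1 | 0,1 | 0,1 |
| 1,1 | 2,1 | 3,2 | 0,3 | 1,3 | 1,0 | 1,0 |

The result is $(\xi_i\wedge\xi_j,\neg\xi_j)$, and appending $y_jzz$ restores $\xi_j$. No other leaf lies on the path of any of these injections. ❑

**Theorem 3.** For every language in PSPACE, there is a polynomial time construction that maps an input to a network and one of its arcs, with the following property. BK and every tree-repair algorithm return a flow that is 1 on this arc if the input is in the language, and 0 otherwise.

Consequently, for any such algorithm that is deterministic and uses polynomial space, it is PSPACE-complete to decide whether its output uses a given arc.

**Proof.** Take a deterministic polynomial space machine that decides the language, and fix an input. Encode the configurations as nonzero strings of $w$ bits, with $w$ polynomial in the input length. Let the first bit be 1 exactly in accepting configurations.

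In polynomial time we can build a circuit for a map $\Phi:\{0,1\}^w\to\{0,1\}^w$ that sends the zero string to the initial configuration, advances each nonhalting configuration, and fixes the halting ones. After $2^w$ or more iterations from zero, the first bit gives the answer.

The operations of Lemma 6 can copy one bit to another: clear the target, negate it, and take its conjunction with the original. They can therefore evaluate the circuit in auxiliary bits and copy the result back. Append four negations of every bit. We obtain a word $W$ of polynomial length $k$ that applies $\Phi$ to $\xi_1,\dots,\xi_w$, contains each node at least three times, and ends in $z$.

Build a cascade without rungs, as follows.

- Levels $0,\dots,w$ have three groups of one wire, and level $w+1$ has three groups of $k$ wires. These levels are joined by coupling A.
- Level $w+2$ has $k$ groups of one wire and is attached by coupling B.
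- The $l$-th wire of level $w+2$ has one tap, which feeds the star node named by the $l$-th letter of $W$.

The cascade has polynomial size, and its capacities have $O(w+\log k)$ bits. All spokes start in state 0.

We claim that level $i\le w+1$ makes $(3^i-1)/2$ complete phases, followed by the first passes of one more. This holds for level 0 by Lemma 5. Under coupling A, a complete phase produces three phases, while a first pass produces one phase and the first passes of the next. The claim follows by induction.

Each complete phase of level $w+1$ executes $W$ once. Its final first passes contain no main visits and do not affect the star. So $W$ is executed $(3^{w+1}-1)/2\ge2^w$ times, and the final value of $\xi_1$ is the answer.

The arc $(y_1,z)$ has capacity $b$, and its reverse has capacity 0. If $\xi_1=0$, the leaf holds the spoke and the flow on the arc is 0. If $\xi_1=1$, the flow equals the load of $y_1$, which is 1 because $y_1$ has no children. This proves hardness. Membership in PSPACE follows by simulating the algorithm. ❑

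## 8. Summary and Conclusions

The algorithm DD2 of Orlin and Ahuja solves every network in this paper with $O(nm)$ augmentations. It escapes the lower bounds because a change of label at an orphan can force changes among its descendants. Our results show that no rule for choosing the orphan's own parent can substitute for that step. Without it, the number of augmentations can match the Ford–Fulkerson bound, the run can be exponential in the side length of an 8-connected image, and the output is PSPACE-hard to predict.

The results do not cover algorithms that rebuild the tree from time to time or that scale the capacities. Theorem 3 uses nodes of unbounded degree, and we have not proved it for grids. Theorem 2 uses crossing diagonals and asymmetric capacities, so we leave open the behavior of BK on 4-connected grids and on grids with symmetric capacities.
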